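\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{example}{\bf Example}
\newcommand{\pf}{\noindent{\bf Proof:}\ }
\newcommand{\pfof}[1]{\noindent{\bf Proof of Theorem \ref{#1}:}\ }
\newcommand{\qed}{\hfill$\blacksquare$\par\bigskip}
\newcommand{\II}{{\cal I}_{\rm II}}
\newcommand{\I}{{\cal I}_{\rm I}}
\newcommand{\E}{{\mathbb E}}
\title{\bf\Large On the Largest Fraction of Channel Matrices with Componentwise Convergence of the Order $1/N$ in the Arimoto-Blahut Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Nakagawa, Takei and Hara \cite{nth} proved, under four assumptions (i)-(iv), that every component of the second-order recurrence formula of the Arimoto-Blahut algorithm converges at the exact order $1/N$. They then made 6545 square channel matrices by choosing three type-II rows from a pool of 35, found that only $1.7\%$ satisfy the assumptions, and asked for a more general proof. This paper bounds how far such a percentage can be raised. Let $h$ type-II rows be chosen from an arbitrary pool of at least $h^2$ rows. For square matrices, the fraction that have full rank and for which the algorithm converges at the exact order $1/N$ in every component is at most $2(h+4)(4/5)^h$. Some pools reach $(\sqrt2/e)^h$ already under (i)-(iv). If the number of output symbols exceeds the number of type-I rows by $d$, the fraction stays exponentially small for $d\leq(2-\delta)h$. For the assumptions (i)-(iv), the least $d$ at which some pool makes them hold for most matrices is of the order $h\log h$.
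\end{abstract}

\section{Introduction}
The Arimoto-Blahut algorithm is slow when the channel has type-II indices, that is, unused inputs that satisfy the Kuhn-Tucker condition with equality. In \cite{nth}, \cite{nthw}, the convergence is said to be of the order $O(1/N)$ if $N$ times \emph{each} component of the error has a nonzero limit. In \cite{nth} this is proved for the second-order recurrence formula under assumptions (i)-(iv), the last of which is a diagonal dominance condition. The authors expected all the matrices of their experiment to satisfy (i)-(iv), but only 109 of 6545 did. They suggested that the conclusion nevertheless holds for all of them, and left the generalization as a future issue.

The small percentage might be due to the assumptions, or to the particular pool from which the rows were taken. We allow both to change. Let $h$ be the number of type-II rows, and let $d\geq h$ be the number of output symbols minus the number of type-I rows. The experiment of \cite{nth} has $h=d=3$. As in \cite{nth}, only matrices of full row rank are counted. For pools of at least $h^2$ rows we prove the following.
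\begin{itemize}
\item For $d=h$ and every pool, the conclusion itself holds for a fraction at most $2(h+4)(4/5)^h$. For $d\leq(2-\delta)h$ the fraction is still exponentially small (Theorem \ref{th:upper}). No improved proof can pass these bounds.
\item For every $d$ and every pool, (i)-(iv) hold for a fraction at most $4\exp(-he^{-O(d/h)})$. This remains true if the constant $1/2$ in (iv) is replaced by any smaller positive constant (Theorem \ref{th:dom}).
\item For suitable pools, (i)-(iv) and the conclusion hold for a fraction at least $(\sqrt2/e)^h$, and also at least $\exp(-20he^{-d/(96h)})$ (Theorem \ref{th:lower}).
\end{itemize}
The key idea for the first bound is to attach a hyperplane to each choice of rows and to ask how much of the pool lies beyond it. The uniqueness of a nearest point shows that this share is rarely large. The upper bound theorem for polytopes shows that it is rarely small.

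The results concern the componentwise notion of \cite{nth}. The \emph{norm} of the error is of the order $1/N$ for all the full-rank matrices considered here (Theorem \ref{th:limit}). For the conclusion without diagonal dominance, the range of $d$ between $2h$ and the order $h\log h$ is left open.

\section{Arimoto-Blahut algorithm}
\subsection{Channel matrix and definition of the algorithm}
Let $\Phi$ be an $m\times n$ channel matrix with rows $P^1,\dots,P^m$ and capacity $C$. We write $I(\bm\lambda,\Phi)$ for the mutual information and $D$ for the Kullback-Leibler divergence, with natural logarithms. From a distribution $\bm\lambda^0$ with positive components, the Arimoto-Blahut algorithm \cite{ari}, \cite{bla} computes
\begin{align}
\lambda_i^{N+1}=\frac{\lambda_i^N\exp D(P^i\|Q^N)}{S_N},\quad Q^N\equiv\bm\lambda^N\Phi,\quad S_N\equiv\sum_{i=1}^m\lambda_i^N\exp D(P^i\|Q^N).\label{eq:AB}
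\end{align}

\noindent{\bf Theorem A} (Kuhn-Tucker condition \cite{gal})\ {\it A distribution $\bm\lambda^\ast$ achieves the capacity if and only if there is a constant that bounds all the $D(P^i\|\bm\lambda^\ast\Phi)$ from above, with equality whenever $\lambda_i^\ast>0$. The constant is then $C$.}

\subsection{Type of index and convergence speed}
An index $i$ is of type-I if $\lambda_i^\ast>0$. It is of type-II if $\lambda_i^\ast=0$ and $D(P^i\|\bm\lambda^\ast\Phi)=C$. The two sets of indices are $\I$ and $\II$; no other indices occur in this paper. Put $\bm\mu^N\equiv\bm\lambda^N-\bm\lambda^\ast$. Following \cite{nth}, the convergence is {\it of the order $O(1/N)$} if
\begin{align}
\lim_{N\to\infty}N\mu_i^N\ \text{exists and is nonzero for every}\ i=1,\dots,m.\label{eq:order}
\end{align}

\subsection{Channel matrices made from a pool}\label{sec:pool}
We state the construction of \cite[Section 6]{nth} for general sizes. A {\it base} consists of linearly independent output distributions $P^1,\dots,P^{m_1}$ and positive weights $\lambda_k^\ast$ with sum $1$, such that $Q^\ast\equiv\sum_k\lambda_k^\ast P^k$ has positive components and $D(P^k\|Q^\ast)$ has the same value $C$ for all $k$. A {\it pool} is any set of $M$ output distributions $P$ with $D(P\|Q^\ast)=C$.

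Appending $h$ distinct members of the pool to the base gives a channel matrix with $m=m_1+h$ rows. By Theorem A, the distribution $\bm\lambda^\ast=(\lambda_1^\ast,\dots,\lambda_{m_1}^\ast,0,\dots,0)$ achieves its capacity, and the appended indices are of type-II. Put
\begin{align*}
d\equiv n-m_1.
\end{align*}
We assume $d\geq h$, which is necessary for ${\rm rank}\,\Phi=m$. The matrices are square when $d=h$. A {\it fraction} always means a fraction of these $\binom Mh$ matrices. We define
\begin{align*}
f\equiv\text{the fraction that have rank $m$ and satisfy (\ref{eq:order})}.
\end{align*}
Theorem \ref{th:limit} will show that $f$ does not depend on the initial distributions.

\subsection{Related works}
Exponential convergence of the algorithm is studied in \cite{ari}, \cite{yu}, and type-II indices in \cite{nthw}, \cite{nth}. To our knowledge, the count in \cite{nth} is the only earlier information on the above fractions.

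Assumption (iii) is known in learning theory as \emph{support vector proliferation}: every training vector of a hard-margin support vector machine has a positive multiplier \cite[Lemma 1]{hmx}. For $h$ isotropic vectors with $d$ independent subgaussian coordinates, its threshold is of the order $d=h\log h$ \cite{mut}, \cite{hmx}, \cite{ash}. For Gaussian coordinates it is $2h\log h$ \cite{ash}. The converse results of \cite{hmx}, \cite{ash} use the independence of the coordinates, so they do not apply to a general pool. Theorem \ref{th:geo} below covers only $d<2h$, but it holds for every distribution.

The counting in Lemma \ref{lem:above} is the standard sampling argument of \cite{cs}, \cite{gw}, \cite{cg}. Wagner and Welzl \cite{ww} used a continuous form of the upper bound theorem to show that $h$ independent points with a common density in ${\mathbb R}^{h-1}$ surround a \emph{fixed} point with probability at most $2^{1-h}$. Our point depends on the sample, and that bound is false for it, because $\sqrt2/e>1/2$. The constructions adapt the orthogonal circles of Lenz (see \cite{erd}) and the random sparse words of Bloom \cite{blo}.

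\section{Second-order recurrence formula and the limit of $N\bm\mu^N$}
\subsection{Gram matrix and the assumptions (i)-(iv)}
Give ${\mathbb R}^n$ the inner product $\langle u,v\rangle\equiv\sum_ju_jv_j/Q_j^\ast$. Let $\cal U$ be the orthogonal complement of $P^1,\dots,P^{m_1}$, which has dimension $d$. Decompose each type-II row as
\begin{align*}
P^i=u^i+\sum_{k\in\I}b_{ik}P^k,\quad u^i\in{\cal U}.
\end{align*}
Since $\sum_ju^i_j=\langle u^i,Q^\ast\rangle=0$, we have $\sum_kb_{ik}=1$. Define $G\equiv(\langle u^i,u^{i'}\rangle)_{i,i'\in\II}$.

The second-order recurrence formula of \cite{nth} is $\mu_i^{N+1}=\mu_i^N-\mu_i^N\langle P^i,\bm\mu^N\Phi\rangle$, $i\in\II$. Its type-I components are eliminated by requiring that the Jacobian matrix fix $\bm\mu^N$, which means $\bm\mu^N\Phi\in\cal U$. Hence the matrix $R$ of \cite{nth} is $-G$. With $\bm1\equiv(1,\dots,1)$, the assumptions of \cite{nth} become:
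\begin{align*}
&\text{(i)}\ G_{ii'}\geq0\ \text{for all}\ i,i',\\
&\text{(ii)}\ G\ \text{is invertible, or equivalently}\ {\rm rank}\,\Phi=m,\\
&\text{(iii)}\ \bm\sigma\equiv\bm1G^{-1}\ \text{has positive components},\\
&\text{(iv)}\ q_{ii}>1/2\ \text{for all}\ i,\ \text{where}\ q_{ii'}\equiv G_{ii'}\sigma_{i'}.
\end{align*}
They make sense for any $h$ vectors of a Euclidean space, and they are unchanged when all the vectors are multiplied by one positive number.

\subsection{Necessity of the assumption (iii)}
The following theorem is preparatory. Its proof uses the classical Lyapunov function of Lotka-Volterra systems \cite{goh}. We include it so that our bounds apply to the algorithm (\ref{eq:AB}) itself.

Under (ii), let $\bm\tau$ be the minimizer of $\frac12\bm\tau G\,{}^t\bm\tau-\sum_i\tau_i$ over nonnegative vectors. It is characterized by
\begin{align}
\tau_i\geq0,\quad(\bm\tau G)_i\geq1,\quad\tau_i\{(\bm\tau G)_i-1\}=0,\quad i\in\II.\label{eq:lcp}
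\end{align}
Thus all the $\tau_i$ are positive if and only if (iii) holds, and then $\bm\tau=\bm\sigma$.

\begin{theorem}\label{th:limit}
Let $\Phi$ be a matrix of Section \ref{sec:pool} with rank $m$. For every $\bm\lambda^0$ with positive components,
\begin{align*}
N\mu_i^N\to\tau_i\ \ (i\in\II),\qquad N\mu_k^N\to-\sum_{i\in\II}\tau_ib_{ik}\ \ (k\in\I).
\end{align*}
In particular, {\rm(\ref{eq:order})} implies {\rm(iii)}. The converse holds if all the $b_{ik}$ are positive.
\end{theorem}

\begin{lemma}\label{lem:sq}
$\sum_N\|\bm\mu^N\|^2<\infty$.
\end{lemma}
\pf This is the argument of \cite{ari}. By (\ref{eq:AB}) and the data processing inequality,
\begin{align*}
\log S_N=I(\bm\lambda^{N+1},\Phi)+D(Q^{N+1}\|Q^N)-D(\bm\lambda^{N+1}\|\bm\lambda^N)\leq C.
\end{align*}
Therefore
\begin{align*}
D(\bm\lambda^\ast\|\bm\lambda^N)-D(\bm\lambda^\ast\|\bm\lambda^{N+1})=C+D(Q^\ast\|Q^N)-\log S_N\geq D(Q^\ast\|Q^N).
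\end{align*}
Sum over $N$, and use Pinsker's inequality and ${\rm rank}\,\Phi=m$.\qed

\begin{lemma}\label{lem:x}
For $i\in\II$, put $x_i^N\equiv\lambda_i^N\prod_{k\in\I}(\lambda_k^\ast/\lambda_k^N)^{b_{ik}}$. Then $x_i^N=\lambda_i^N(1+O(\|\bm\mu^N\|))$ and
\begin{align*}
\log(x_i^{N+1}/x_i^N)=-(\bm x^NG)_i+O(\|\bm\mu^N\|^2).
\end{align*}
\end{lemma}
\pf The first assertion follows from $\bm\mu^N\to\bm0$. For an index $i$ of either type,
\begin{align}
\log(\lambda_i^{N+1}/\lambda_i^N)=C-\log S_N-\sum_jP_j^i\log(Q_j^N/Q_j^\ast).\label{eq:logstep}
\end{align}
Since $\sum_kb_{ik}=1$, we obtain for $i\in\II$
\begin{align*}
\log(x_i^{N+1}/x_i^N)=-\sum_ju_j^i\log(Q_j^N/Q_j^\ast)=-\langle u^i,Q^N-Q^\ast\rangle+O(\|\bm\mu^N\|^2).
\end{align*}
The inner product equals $\sum_{i'\in\II}G_{ii'}\lambda_{i'}^N$.\qed

\pfof{th:limit} For $N\geq1$ put $\bm y^N\equiv N\bm x^N$ and $\eta_N\equiv N^{-2}+\|\bm\mu^N\|^2$, so that $\sum_N\eta_N<\infty$. By Lemma \ref{lem:x}, $\delta_i^N\equiv\log(y_i^{N+1}/y_i^N)$ satisfies
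\begin{align*}
\delta_i^N=\frac{1-(\bm y^NG)_i}{N}+O(\eta_N),\qquad(\delta_i^N)^2=O(\eta_N).
\end{align*}
Let $V(\bm y)\equiv\sum_i\{y_i-\tau_i+\tau_i\log(\tau_i/y_i)\}\geq0$, where $0\log0=0$. We have $\|\bm y\|=O(1+V(\bm y))$, and $V(\bm y)\to0$ is equivalent to $\bm y\to\bm\tau$. For $V_N\equiv V(\bm y^N)$,
\begin{align*}
V_{N+1}-V_N&=\sum_i\{y_i^N(e^{\delta_i^N}-1)-\tau_i\delta_i^N\}\\
&=\frac1N\sum_i(y_i^N-\tau_i)\{1-(\bm y^NG)_i\}+O(\eta_N(1+V_N))\\
&\leq-\frac1N(\bm y^N-\bm\tau)G\,{}^t(\bm y^N-\bm\tau)+O(\eta_N(1+V_N)),
\end{align*}
where the last step uses (\ref{eq:lcp}). Since $\eta_N$ is summable, $V_N$ is bounded. The same inequality then shows that $V_N$ converges and that $\sum_NN^{-1}\|\bm y^N-\bm\tau\|^2<\infty$. So a subsequence of $\bm y^N$ tends to $\bm\tau$, and the limit of $V_N$ is $0$. This proves the assertion for $\II$.

For $k\in\I$ put $\nu_k^N\equiv\mu_k^N+\sum_{i\in\II}b_{ik}\lambda_i^N$. Then $Q^N-Q^\ast-\sum_k\nu_k^NP^k\in\cal U$. Expanding the exponential gives
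\begin{align*}
e^{-C}S_N=1-D(Q^N\|Q^\ast)+O(\|\bm\mu^N\|^2)=1+O(\|\bm\mu^N\|^2).
\end{align*}
Hence (\ref{eq:logstep}) gives
\begin{align*}
\bm\nu^{N+1}=\bm\nu^N-\bm\nu^NB+O(\|\bm\mu^N\|^2),\quad B_{k'k}\equiv\langle P^{k'},P^k\rangle\lambda_k^\ast.
\end{align*}
The matrix $B$ is stochastic and similar to a positive definite matrix, so its eigenvalues lie in $(0,1]$. Also $\|\bm\mu^N\|=O(\|\bm\nu^N\|+1/N)$ and $\bm\nu^N\to\bm0$. In a suitable norm, therefore, $\|\bm\nu^{N+1}\|\leq\theta\|\bm\nu^N\|+O(N^{-2})$ for large $N$, with $\theta<1$. Thus $\bm\nu^N=O(N^{-2})$, which proves the assertion for $\I$.\qed

\section{Upper bound for convergence of the order $O(1/N)$}
Our first goal is the following theorem.

\begin{theorem}\label{th:upper}
For every base and every pool with $M\geq h^2$,
\begin{align*}
f\leq2(h+4)\left(\frac45\right)^h\ \ \text{if}\ d=h,\qquad f\leq6\exp\left\{-\frac{(2h-d-1)^2}{128h}\right\}\ \ \text{if}\ h\leq d<2h.
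\end{align*}
\end{theorem}

Call vectors $u^1,\dots,u^h$ {\it centered} if they satisfy (ii) and (iii). For such vectors put
\begin{align}
w\equiv\sum_i\sigma_iu^i,\quad\text{so that}\quad\langle w,u^i\rangle=1,\quad\|w\|^2=\sum_i\sigma_i.\label{eq:w}
\end{align}
Geometrically, the foot $w/\|w\|^2$ of the perpendicular from the origin to the affine hull of the $u^i$ lies inside their simplex. We derive Theorem \ref{th:upper} from the next theorem.

\begin{theorem}\label{th:geo}
Let $\pi$ be any probability distribution on ${\mathbb R}^d$, and let $p$ be the probability that $h$ independent samples from $\pi$ are centered. Then
\begin{align*}
p\leq(h+4)\left(\frac45\right)^h\ \ \text{if}\ d=h,\qquad p\leq3\exp\left\{-\frac{(2h-d-1)^2}{128h}\right\}\ \ \text{if}\ h\leq d<2h.
\end{align*}
\end{theorem}

Indeed, $h$ independent uniform draws from the pool are distinct with probability at least $1-\binom h2/M\geq1/2$. Given this event, they form a uniform $h$-subset. So for any property of the projections $u^i$,
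\begin{align}
\text{its fraction}\ \leq\ 2\times\text{its probability under independent draws}.\label{eq:iid}
\end{align}
Theorem \ref{th:upper} follows from Theorem \ref{th:limit}, Theorem \ref{th:geo} and (\ref{eq:iid}).

\subsection{The share of the pool beyond the hyperplane}
Centered tuples form an open set. If we add Gaussian noise to the samples and let its variance tend to $0$, Fatou's lemma shows that it suffices to prove Theorem \ref{th:geo} when $\pi$ has a density. Assume this. Let $\cal E$ be the event that the $h$ samples are centered, and on $\cal E$ define
\begin{align*}
\xi\equiv\pi\{u:\langle w,u\rangle>1\},\quad\text{so that}\quad1-\xi=\pi\{u:\langle w,u\rangle<1\}.
\end{align*}
We use the identity $\sum_{t\geq0}\binom{h+t}hz^t=(1-z)^{-h-1}$, $0\leq z<1$.

\begin{lemma}\label{lem:above}
For $0<\theta<1$ and $0<y<1$,
\begin{align*}
\Pr({\cal E},\ \xi\geq y)\leq\frac{(1-\theta y)^{h+1}}{1-\theta}.
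\end{align*}
\end{lemma}
\pf Draw $h+t$ samples. Suppose that an $h$-subset of them is centered, and that its vector $w$ satisfies $\langle w,u\rangle>1$ for the other $t$ samples. Let $v$ be any vector with $\langle v,u\rangle\geq1$ for all $h+t$ samples. By (\ref{eq:w}) and $\sigma_i>0$ we have $\langle v,w\rangle\geq\|w\|^2$, hence
\begin{align*}
\|v\|^2\geq\|w\|^2+\|v-w\|^2.
\end{align*}
So $w$ is the unique shortest such $v$, and the subset consists of the samples with $\langle w,u\rangle=1$. Thus at most one subset has the property. Taking expectations, we get $\binom{h+t}h\E[1_{\cal E}\xi^t]\leq1$ for all $t\geq0$. Multiplying by $\theta^t$ and summing gives
\begin{align*}
\E[1_{\cal E}(1-\theta\xi)^{-h-1}]\leq(1-\theta)^{-1}.
\end{align*}
Now apply Markov's inequality.\qed

For small $\xi$ we need the following classical results.

\medskip
\noindent{\bf Theorem B} (Upper bound theorem \cite{mcm} and Gale's evenness condition; see \cite{zie})\ {\it Let $K>d\geq2$. A $d$-dimensional polytope with at most $K$ vertices has no more faces of any given dimension than the cyclic polytope ${\rm Cyc}(K,d)$. The latter is simplicial, and its number of facets is
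\begin{align*}
\binom{K-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{K-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}\leq2\binom{K-\lceil d/2\rceil}{\lfloor d/2\rfloor}.
\end{align*}
For even $d$, its vertices can be labeled by the integers modulo $K$ so that the vertex set of each facet is a union of $d/2$ disjoint pairs $\{j,j+1\}$.}

\begin{lemma}\label{lem:below}
If $h+t>d\geq2$, then $\binom{h+t}h\E[1_{\cal E}(1-\xi)^t]$ is at most the number of $(h-1)$-dimensional faces of ${\rm Cyc}(h+t,d)$.
\end{lemma}
\pf Draw $h+t$ samples. Almost surely they are distinct and their convex hull is $d$-dimensional. Suppose that an $h$-subset is centered and that $\langle w,u\rangle<1$ for the other samples. Then the hyperplane $\langle w,\cdot\rangle=1$ supports the convex hull, and meets it in the $(h-1)$-dimensional simplex whose vertices are the subset. Different subsets give different faces. Apply Theorem B and take expectations.\qed

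\subsection{Proof of Theorem \ref{th:geo}}
First let $d=h$. The bound exceeds $1$ for $h\leq4$, so let $h\geq5$. Lemma \ref{lem:above} with $\theta=1-4/h$ gives
\begin{align}
\Pr\left({\cal E},\ \xi\geq\frac15\right)\leq\frac h5\left(1+\frac1h\right)^{h+1}\left(\frac45\right)^h\leq h\left(\frac45\right)^h.\label{eq:big}
\end{align}
Put $\ell\equiv\lfloor h/2\rfloor$. By Lemma \ref{lem:below} and Theorem B,
\begin{align*}
\binom{h+t}h\E[1_{\cal E}(1-\xi)^t]\leq2\binom{\ell+t}\ell
\end{align*}
for $t\geq1$, and this is trivial for $t=0$. Multiplying by $(3/4)^t$ and summing gives
\begin{align*}
\E\left[1_{\cal E}\left(\frac{1+3\xi}4\right)^{-h-1}\right]\leq2\cdot4^{\ell+1}\leq8\cdot2^h.
\end{align*}
Therefore
\begin{align}
\Pr\left({\cal E},\ \xi\leq\frac15\right)\leq8\cdot2^h\left(\frac25\right)^{h+1}=\frac{16}5\left(\frac45\right)^h.\label{eq:small}
\end{align}
Adding (\ref{eq:big}) and (\ref{eq:small}) proves the first bound.

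The second bound is trivial for $d=2h-1$, so let $h\leq d\leq2h-2$. Now put $\ell\equiv\lceil d/2\rceil$. Embedding ${\mathbb R}^d$ in ${\mathbb R}^{2\ell}$ before adding the noise, we may work in dimension $2\ell$. Put
\begin{align*}
g\equiv h-\ell,\qquad K\equiv\lceil8h^2/g\rceil,\qquad y\equiv g^2/(16h^2).
\end{align*}
Then $1\leq g\leq h/2$, $K>2\ell$ and $y\leq1/64$.

A face of ${\rm Cyc}(K,2\ell)$ with $h$ vertices is obtained from a facet by deleting $2\ell-h$ vertices. So it contains at least $\ell-(2\ell-h)=g$ disjoint pairs $\{j,j+1\}$. A uniform $h$-subset of the $K$ vertices contains $2g$ given vertices with probability at most $(h/K)^{2g}$. By Lemma \ref{lem:below},
\begin{align*}
\E[1_{\cal E}(1-\xi)^{K-h}]\leq\binom Kg\left(\frac hK\right)^{2g}\leq\left(\frac{eh^2}{gK}\right)^g\leq e^{-g}.
\end{align*}
Since $K-h\leq8h^2/g$ and $1-y\geq e^{-4y/3}$, we have $(1-y)^{K-h}\geq e^{-2g/3}$. Hence $\Pr({\cal E},\ \xi\leq y)\leq e^{-g/3}$. Lemma \ref{lem:above} with $\theta=1/2$ gives $\Pr({\cal E},\ \xi\geq y)\leq2e^{-g^2/(32h)}$. Thus $p\leq3e^{-g^2/(32h)}$, and $g\geq(2h-d-1)/2$ completes the proof.\qed

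The failure of (\ref{eq:order}) usually involves a positive proportion of the indices.

\begin{corollary}
For each $0<\delta\leq1$ there are $c>0$ and $h_0$ with the following property. Let $h\geq h_0$, $h\leq d\leq(2-\delta)h$ and $M\geq h^2$. Then at most a fraction $e^{-ch}$ of the matrices have rank $m$ and fewer than $ch$ type-II indices with $N\lambda_i^N\to0$.
\end{corollary}
\pf By (\ref{eq:lcp}), the vectors $u^i$ with $\tau_i>0$ are centered. By Theorem \ref{th:limit}, such a matrix therefore contains a centered set of size $k>(1-c)h$. For $c\leq\delta/4$ and large $h$ we have $2k-d-1\geq\delta h/3$. By Theorem \ref{th:geo} and (\ref{eq:iid}), the fraction is at most
\begin{align*}
6e^{-\delta^2h/1152}\sum_{j<ch}\binom hj.
\end{align*}
This is at most $e^{-ch}$ when $c$ is small and $h$ is large.\qed

\section{Upper bound under diagonal dominance}
For $L\geq1$, call $h$ vectors, or their channel matrix, {\it $L$-dominant} if (ii) and (iii) hold and
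\begin{align*}
\max_i\sum_{i'}|q_{ii'}|\leq L\min_iq_{ii}.
\end{align*}
Under (i) the left side is $1$. So (i)-(iv) imply $2$-dominance, and weakening (iv) to $q_{ii}\geq1/L$ still gives $L$-dominance. The goal of this section is the following theorem.

\begin{theorem}\label{th:dom}
Let $d\geq h\geq2$. For every base and every pool with $M\geq h^2$, the fraction of $L$-dominant matrices is at most
\begin{align*}
4\exp\left(-he^{-3000L^2d/h}\right).
\end{align*}
In particular, it is at most $4\exp(-h^{1/4})$ if $d\leq h\log h/(4000L^2)$.
\end{theorem}

By (\ref{eq:iid}), we may consider independent uniform draws from the list $u^1,\dots,u^M$ of the projections of the pool. Repeating the whole list does not change the distribution, so we assume $M\geq2d$. Replacing zero vectors by nonzero ones does not decrease the probability of $L$-dominance, so we assume that no $u^a$ is zero. Define
\begin{align*}
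\rho(a,b)\equiv\frac{|\langle u^a,u^b\rangle|}{\|u^a\|\,\|u^b\|}\ \ \text{if}\ \|u^b\|\leq\|u^a\|,\qquad\rho(a,b)\equiv0\ \ \text{otherwise}.
\end{align*}
Then $0\leq\rho(a,b)\leq1$ and $\rho(a,b)\leq|\langle u^a,u^b\rangle|/\|u^b\|^2$. Since $|G_{ii'}|/G_{i'i'}=|q_{ii'}|/q_{i'i'}$, draws $b_1,\dots,b_h$ that give $L$-dominant vectors satisfy
\begin{align}
\sum_{t=1}^h\rho(b_i,b_t)\leq L,\quad i=1,\dots,h.\label{eq:row}
\end{align}
We will show that the first half of the draws usually makes (\ref{eq:row}) impossible for many members of the pool. The second half must avoid all of them.

\subsection{Balancing the correlations}
The dimension forces correlations, but these may be concentrated on a few members of the pool. The next lemma selects a part of them that is spread evenly.

\begin{lemma}\label{lem:balance}
There are a set $A\subset\{1,\dots,M\}$ with $|A|\geq M/2$ and numbers $0\leq c(a,b)\leq\rho(a,b)^2$ such that
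\begin{align*}
\sum_{b=1}^Mc(a,b)=\frac M{8d}\ \ (a\in A),\qquad\sum_{a\in A}c(a,b)\leq\frac Md\ \ (b=1,\dots,M).
\end{align*}
\end{lemma}
\pf The Gram matrix of $k$ unit vectors in ${\mathbb R}^d$ has trace $k$ and rank at most $d$. So its squared entries sum to at least $k^2/d$ (the Welch bound \cite{wel}). Hence, for every set $A'$,
\begin{align}
\sum_{a,b\in A'}\rho(a,b)^2\geq\frac{|A'|^2}{2d}.\label{eq:welch}
\end{align}

Start with $c=0$ and treat the rows $a=1,\dots,M$ in order. A column is {\it open} while its sum is less than $M/(2d)$. Accept the row $a$ if the sum of $\rho(a,b)^2$ over the open columns is at least $M/(8d)$. In that case scale these numbers down so that their sum is $M/(8d)$, and take them as $c(a,b)$. Let $A$ be the set of accepted rows.

Every column sum is at most $M/(2d)+1\leq M/d$. The sum of all entries is at most $M^2/(8d)$, so at most $M/4$ columns are closed at the end. Let $A'$ consist of the rejected $a$ whose own column $a$ is open at the end. These columns were always open, so $\sum_{a,b\in A'}\rho(a,b)^2\leq|A'|M/(8d)$. By (\ref{eq:welch}), $|A'|\leq M/4$. Thus at most $M/2$ rows are rejected.\qed

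\subsection{Proof of Theorem \ref{th:dom}}
Put
\begin{align*}
\gamma\equiv\frac{960Ld}h,\quad\Gamma\equiv e^{\gamma L},\quad\beta\equiv\frac{\gamma^2\Gamma}d,\quad\varepsilon\equiv\frac1{4\Gamma^2},\quad T\equiv\left\lfloor\frac h2\right\rfloor\geq\frac h3.
\end{align*}
Since $\Gamma^3=e^{2880L^2d/h}$, it suffices to show that (\ref{eq:row}) has probability at most $2\exp(-h/\Gamma^3)$. If $\beta>1$, then $h\leq d<\gamma^2\Gamma\leq\Gamma^3/2$ and this bound exceeds $1$. So assume $\beta\leq1$.

For $a\in A$ put $W_0(a)\equiv1$. Call $a$ {\it blocked at time $t$} if $W_t(a)>\Gamma$. If $a$ is blocked at time $t-1$, put $W_t(a)\equiv W_{t-1}(a)$. Otherwise put
\begin{align*}
W_t(a)\equiv W_{t-1}(a)\left(1+\frac{\gamma^2}2c(a,b_t)\right).
\end{align*}
The last factor is at most $e^{\gamma\rho(a,b_t)}\leq\Gamma$. Therefore $W_t(a)\leq\Gamma^2$, and any $a$ blocked at time $T$ has $\sum_{t\leq T}\rho(a,b_t)>L$. Under (\ref{eq:row}), such an $a$ is not among $b_{T+1},\dots,b_h$. Let $\cal F$ be the event that at most $\varepsilon M$ elements are blocked at time $T$. Then
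\begin{align}
\Pr(\text{(\ref{eq:row}) holds and $\cal F$ fails})\leq(1-\varepsilon)^{h-T}\leq\exp\left(-\frac h{8\Gamma^2}\right).\label{eq:notF}
\end{align}

To bound $\Pr({\cal F})$, define
\begin{align*}
\Psi_t\equiv\frac1M\sum_{a\in A}W_t(a),\quad Z_t\equiv\frac{\Psi_t}{\Psi_{t-1}}-1,\quad\overline Z_t\equiv\E[Z_t\,|\,b_1,\dots,b_{t-1}].
\end{align*}
We have $1/2\leq\Psi_0\leq\Psi_t\leq\Gamma^2\Psi_0$. The column sums in Lemma \ref{lem:balance} give
\begin{align*}
0\leq Z_t\leq2\cdot\frac{\gamma^2\Gamma}{2M}\cdot\frac Md=\beta\leq1.
\end{align*}
Since $z\leq2\log(1+z)$ on $[0,1]$, we always have
\begin{align}
\sum_{t=1}^TZ_t\leq2\log\frac{\Psi_T}{\Psi_0}\leq4\gamma L.\label{eq:sumZ}
\end{align}
On $\cal F$, for each $t\leq T$, the elements blocked at time $t-1$ contribute at most $\varepsilon\Gamma^2=1/4\leq\Psi_{t-1}/2$ to $\Psi_{t-1}$. The row sums in Lemma \ref{lem:balance} then give $\overline Z_t\geq\gamma^2/(32d)$. So on $\cal F$,
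\begin{align}
\frac12\sum_{t=1}^T\overline Z_t\geq\frac{h\gamma^2}{192d}=5\gamma L.\label{eq:sumZbar}
\end{align}
Since $e^{-z}\leq1-z/2$ on $[0,1]$, the conditional mean of $e^{-Z_t/\beta}$ is at most $e^{-\overline Z_t/(2\beta)}$. Successive conditioning yields
\begin{align*}
\E\exp\left\{\frac1\beta\sum_{t=1}^T\left(\frac{\overline Z_t}2-Z_t\right)\right\}\leq1.
\end{align*}
By (\ref{eq:sumZ}), (\ref{eq:sumZbar}) and Markov's inequality,
\begin{align}
\Pr({\cal F})\leq\exp\left(-\frac{\gamma L}\beta\right)=\exp\left(-\frac h{960\Gamma}\right).\label{eq:F}
\end{align}
Because $\Gamma\geq e^{960}$, both (\ref{eq:notF}) and (\ref{eq:F}) are at most $\exp(-h/\Gamma^3)$.\qed

\section{Pools for which the assumptions (i)-(iv) often hold}
We now show that the bound for $d=h$ in Theorem \ref{th:upper} and, for $L=2$, the bound in Theorem \ref{th:dom} have the right form.

\begin{theorem}\label{th:lower}
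Let $d\geq h\geq1$ and $M\geq h$. There are a base with $m_1=2$ and a pool of $M$ rows such that all $\binom Mh$ matrices have positive entries and rank $m$, and a fraction at least
\begin{align*}
\max\left\{\left(\frac{\sqrt2}e\right)^h,\ \exp\left(-20he^{-d/(96h)}\right)\right\}
\end{align*}
of them satisfy {\rm(i)-(iv)} and {\rm(\ref{eq:order})}. This bound tends to $1$ if $h\to\infty$ and $d\geq100h\log h$.
\end{theorem}

\subsection{How to make the vectors}
Call $p$ {\it attainable for $(h,d)$} if, for some distribution on $[0,\infty)^d$, $h$ independent samples satisfy (ii)-(iv) with probability at least $p$. Assumption (i) is then automatic. An attainable number stays attainable when $d$ increases.

\begin{lemma}\label{lem:sum}
Let $p_j$ be attainable for $(h_j,d_j)$, $j=1,\dots,r$, and put $h=\sum_jh_j$. Then
\begin{align*}
\frac{h!}{h^h}\prod_j\frac{h_j^{h_j}}{h_j!}\,p_j\ \ \left(\geq\prod_j\frac{p_j}{e\sqrt{h_j}}\right)
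\end{align*}
is attainable for $(h,\sum_jd_j)$.
\end{lemma}
\pf Put the distributions on disjoint sets of coordinates, and choose the $j$th with probability $h_j/h$. With probability $(h!/h^h)\prod_jh_j^{h_j}/h_j!$, the $j$th is chosen exactly $h_j$ times for every $j$. The matrix $G$ is block diagonal, so (ii)-(iv) can be checked in each block. The inequality follows from $h!\geq(h/e)^h$ and $k!\leq e\sqrt k\,(k/e)^k$.\qed

\begin{lemma}\label{lem:circle}
The number $2^{\lfloor h/2\rfloor}h!/h^h\geq(\sqrt2/e)^h$ is attainable for $(h,h)$.
\end{lemma}
\pf Two independent uniform points of the unit quarter circle almost surely have an inner product $\rho\in[0,1)$. Then $\sigma_i=q_{ii}=1/(1+\rho)>1/2$. So $1$ is attainable for $(2,2)$, and clearly also for $(1,1)$. Apply Lemma \ref{lem:sum} with $\lfloor h/2\rfloor$ blocks of size $2$ and at most one of size $1$. The inequality follows from $h!\geq\sqrt{2\pi h}\,(h/e)^h$.\qed

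\begin{lemma}\label{lem:sparse}
For integers $k,s\geq1$, the number $1-ke^{-s}$ is attainable for $(k,48sk)$.
\end{lemma}
\pf Divide the coordinates into $s$ groups of size $48k$. A sample has a single $1$ in each group, at independent uniform positions, and $0$ elsewhere. Then $G_{ii}=s$, and $X_i\equiv\sum_{i'\neq i}G_{ii'}$ is binomial with mean at most $s/48$. Hence
\begin{align*}
\Pr(X_i\geq s/2)\leq24^{-s/2}\,\E\,24^{X_i}\leq24^{-s/2}e^{23s/48}\leq e^{-s}.
\end{align*}
Suppose that $X_i<s/2$ for all $i$. Then $G=s(I+H)$, where $I$ is the identity and $H$ is symmetric and nonnegative with row sums less than $1/2$. So $G$ is invertible. The map $\bm z\mapsto\bm1-\bm zH$ is a contraction from $[0,1]^k$ into $(1/2,1]^k$, and its fixed point is $s\bm\sigma$. Thus $q_{ii}=s\sigma_i>1/2$.\qed

\begin{lemma}\label{lem:all}
For $d\geq h$, the number $\exp(-20he^{-d/(96h)})$ is attainable for $(h,d)$.
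\end{lemma}
\pf Put $s\equiv\lfloor d/(48h)\rfloor$. If $s=0$, the number is less than $e^{-h}$ and Lemma \ref{lem:circle} applies. Let $s\geq1$ and $k\equiv\lfloor e^s/2\rfloor\geq e^s/4$. If $h\leq k$, Lemma \ref{lem:sparse} gives $1-he^{-s}\geq\exp(-2he^{-s})$.

If $h>k$, split $h$ into $r=\lceil h/k\rceil\leq8he^{-s}$ positive parts $h_j\leq k$. By Lemma \ref{lem:sparse}, $1/2$ is attainable for $(h_j,48sh_j)$. By Lemma \ref{lem:sum}, $(2e\sqrt k)^{-r}\geq e^{-2sr}$ is attainable for $(h,d)$.

In both cases $\exp(-16hse^{-s})$ is attainable. Finally, $se^{-s/2}\leq2/e$ and $s>d/(48h)-1$ give
\begin{align*}
16se^{-s}\leq\frac{32}{\sqrt e}\,e^{-d/(96h)}\leq20e^{-d/(96h)}.
\end{align*}
\qed

\subsection{How to make the channel matrices}
\pfof{th:lower} Let $p$ be attainable for $(h,d)$, and draw $M$ independent samples from the corresponding distribution. The expected fraction of $h$-subsets with (ii)-(iv) is at least $p$. Fix an outcome in which this fraction is at least $p$. Conditions (ii)-(iv) are open. After a small perturbation, we may therefore also assume that the vectors are distinct, that their coordinates are positive, and that any $h$ of them are linearly independent.

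Let $n=d+2$, $\lambda_1^\ast=\lambda_2^\ast=1/2$ and
\begin{align*}
P^1\equiv\left(\frac34,\frac1{4(d+1)},\dots,\frac1{4(d+1)}\right),\quad P^2\equiv\left(\frac14,\frac3{4(d+1)},\dots,\frac3{4(d+1)}\right).
\end{align*}
This is a base, with $C=\frac34\log\frac32+\frac14\log\frac12>0$ and ${\cal U}=\{u:u_1=0,\ \sum_ju_j=0\}$. Map the $M$ vectors into $\cal U$ by a linear isometry, and multiply them by a common small positive number. For each resulting vector $u$, both $Q^\ast+u$ and $P^1+u$ are positive distributions. Since $\log(P_j^1/Q_j^\ast)$ is constant for $j\geq2$,
\begin{align*}
D(Q^\ast+u\|Q^\ast)<C<C+D(P^1+u\|P^1)=D(P^1+u\|Q^\ast).
\end{align*}
So there is $b\in(1/2,1)$ for which $P=bP^1+(1-b)P^2+u$ satisfies $D(P\|Q^\ast)=C$. Its projection on $\cal U$ is $u$.

These $M$ distributions form the pool. All its matrices satisfy (i) and (ii), and a fraction at least $p$ satisfy (iii) and (iv). All the $b_{ik}$ are positive, so the latter matrices satisfy (\ref{eq:order}) by Theorem \ref{th:limit}. Lemmas \ref{lem:circle} and \ref{lem:all} supply the stated values of $p$.\qed

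\section{Numerical examples}
\begin{example}\rm
For the matrix $\Phi^{(3)}$ of \cite[Example 3]{nth}, the printed values are
\begin{align*}
G=-R^{(3)}=\begin{pmatrix}0.594&0.493&-0.099\\0.493&0.522&0.160\\-0.099&0.160&0.536\end{pmatrix}.
\end{align*}
With these values, the solution of (\ref{eq:lcp}) is $(\tau_3,\tau_4,\tau_5)\approx(2.06,\,0,\,2.25)$, and $(\bm\tau G)_4\approx1.37$. So $N\mu_4^N\to0$, and (\ref{eq:order}) fails. Summing the formula of Lemma \ref{lem:x} gives $\lambda_4^N=N^{-a+o(1)}$ with $a\approx1.37$. This explains why the limits observed in \cite{nth} differ from $\bm\sigma$.
\end{example}

\begin{example}\rm
Take the sizes of \cite{nth}: $5\times5$ matrices, $h=d=3$ and $M=35$. Lemma \ref{lem:circle} and the proof of Theorem \ref{th:lower} give a base and a pool for which at least $4/9$ of the 6545 matrices satisfy (i)-(iv).

No pool gives $f>9/10$. To see this, let $u^a,u^b,u^c$ be centered. Define $w_{abc}$ and $w_{ab}$ by the formula (\ref{eq:w}) for the triple and for the pair. Their difference is orthogonal to $u^a$ and $u^b$, and its coefficient of $u^c$ is $\sigma_c>0$. Hence
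\begin{align*}
0<\|w_{abc}-w_{ab}\|^2=\sigma_c\left(1-\langle w_{ab},u^c\rangle\right).
\end{align*}
If all ten triples among five vectors were centered, every pair would therefore span an edge of their convex hull. This is impossible, because the graph of a polytope of dimension at most $3$ is planar. Averaging over the $5$-subsets of the pool gives $f\leq9/10$.
\end{example}

\begin{example}\rm
For square matrices, the bound of Theorem \ref{th:upper} is below $1.2\%$ at $h=40$ and below $0.16\%$ at $h=50$. So for $h\geq40$, no pool with $M\geq h^2$ reaches the $1.7\%$ of \cite{nth}, even if every full-rank matrix that satisfies (\ref{eq:order}) is counted.
\end{example}

\section{Conclusion and future issues}
For square matrices made from a pool of at least $h^2$ rows, the largest fraction with full rank and componentwise convergence of the order $O(1/N)$ is $e^{-\Theta(h)}$. The assumptions (i)-(iv) of \cite{nth} already attain this form, so for the best pools a more general proof can improve at most the constant in the exponent. With more output symbols, the least $d$ at which (i)-(iv) can hold for most matrices is of the order $h\log h$. Lowering the constant in (iv) to another positive constant does not change this order.

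Two questions remain. The best base of the exponential for square matrices lies between $\sqrt2/e\approx0.52$ and $0.8$, and we have not determined it. Also, for (\ref{eq:order}) to hold for most matrices, we have proved only that $d\geq2h-O(\sqrt h)$ is necessary, while the order $h\log h$ is sufficient for a suitable pool. We expect that $h\log h$ is necessary here too, but the proof of Theorem \ref{th:dom} needs the dominance condition.

\begin{thebibliography}{99}
\bibitem{ash} N. Ardeshir, C. Sanford and D. Hsu, ``Support vector machines and linear regression coincide with very high-dimensional features,'' NeurIPS 2021, arXiv:2105.14084.
\bibitem{ari} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' IEEE Trans. Inf. Theory, vol. 18, 1972.
\bibitem{bla} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' IEEE Trans. Inf. Theory, vol. 18, 1972.
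\bibitem{blo} B. H. Bloom, ``Space/time trade-offs in hash coding with allowable errors,'' Commun. ACM, vol. 13, 1970.
\bibitem{cg} M. C. Campi and S. Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' SIAM J. Optim., vol. 19, 2008.
\bibitem{cs} K. L. Clarkson and P. W. Shor, ``Applications of random sampling in computational geometry, II,'' Discrete Comput. Geom., vol. 4, 1989.
\bibitem{erd} P. Erd\H{o}s, ``On sets of distances of $n$ points in Euclidean space,'' Publ. Math. Inst. Hungar. Acad. Sci., vol. 5, 1960.
\bibitem{gal} R. G. Gallager, Information Theory and Reliable Communication, Wiley, 1968.
\bibitem{gw} B. G\"artner and E. Welzl, ``A simple sampling lemma: analysis and applications in geometric optimization,'' Discrete Comput. Geom., vol. 25, 2001.
\bibitem{goh} B. S. Goh, ``Global stability in many-species systems,'' Amer. Naturalist, vol. 111, 1977.
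\bibitem{hmx} D. Hsu, V. Muthukumar and J. Xu, ``On the proliferation of support vectors in high dimensions,'' AISTATS 2021, arXiv:2009.10670.
\bibitem{mcm} P. McMullen, ``The maximum numbers of faces of a convex polytope,'' Mathematika, vol. 17, 1970.
\bibitem{mut} V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu and A. Sahai, ``Classification vs regression in overparameterized regimes: Does the loss function matter?'' J. Mach. Learn. Res., vol. 22, 2021.
\bibitem{nth} K. Nakagawa, Y. Takei and S. Hara, ``On a proof of the convergence speed of a second-order recurrence formula in the Arimoto-Blahut algorithm,'' arXiv:2209.04961, 2022.
\bibitem{nthw} K. Nakagawa, Y. Takei, S. Hara and K. Watabe, ``Analysis of the convergence speed of the Arimoto-Blahut algorithm by the second-order recurrence formula,'' IEEE Trans. Inf. Theory, vol. 67, 2021.
\bibitem{ww} U. Wagner and E. Welzl, ``A continuous analogue of the upper bound theorem,'' Discrete Comput. Geom., vol. 26, 2001.
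\bibitem{wel} L. R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' IEEE Trans. Inf. Theory, vol. 20, 1974.
\bibitem{yu} Y. Yu, ``Squeezing the Arimoto-Blahut algorithm for faster convergence,'' IEEE Trans. Inf. Theory, vol. 56, 2010.
\bibitem{zie} G. M. Ziegler, Lectures on Polytopes, Springer, 1995.
\end{thebibliography}
\end{document}
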